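# WHICH GROUPS CAN PLAY THE GAMES?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A feature attribution is Efficient if it distributes the whole value of a model, and Consistent if merging a group of features into one player does not disturb it. The two axioms are known to conflict when every group may be merged. We determine the extent of the conflict for an arbitrary family $\mathcal F$ of permitted groups. An Efficient and Consistent rule that pays nothing to null players exists if and only if the features can be ordered so that every group in $\mathcal F$ is an interval. In that case, once the implied groups are added, Linearity and Anonymity relative to the groups single out one rule, which includes the Shapley, Owen and Winter values. Otherwise, let $g$ be the smallest number of groups that cannot be ordered in this way. The least achievable violation of Consistency is then $\Theta(1/g)$, with absolute constants, whatever the number of features and the number or sizes of the groups.

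## 1 INTRODUCTION AND BACKGROUND

### 1.1 PLAYERS AND GROUPS OF FEATURES

Shapley-type explanations turn a predictive model into a cooperative game $(N,v)$ on its features. The paper *Who are playing the games?* (Anonymous, n.d.; WAPG below) observes that a group of features is often as natural a player as a single one. Its Consistency axiom asks that attributions survive the merging of any group.

Theorem 1 of WAPG assumes Anonymity, Null Player and Linearity. Adding Efficiency forces the sum of Shapley values, while adding Consistency forces a linear combination of $v$ and its dual. The five axioms are therefore incompatible in general. That theorem requires all subsets of features to be mergeable. We ask what happens for any given list of them.

### 1.2 MOTIVATION

**Example 1 (Two clusterings).** Two analysts cluster the same features differently. Each wants the attribution to survive the merging of any one of their own clusters. Whether both can be satisfied depends on how the clusters overlap, and Corollary 1 gives the criterion.

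**Example 2 (Sequences, images and cycles).** Suppose that neighbouring features may be merged. For the tokens of a sentence, we will see that Efficiency and Consistency are compatible. For the pixels of an image, every Efficient rule that ignores null players errs by at least $1/36$ of the total value on some game. For $n$ features around a circle, such as the days of a year, the best error has order $1/n$. The Shapley value errs by at least $1/6$ in all three cases.

### 1.3 RELATED LITERATURE

#### 1.3.1 Efficiency and neutrality to merging

Van den Brink (2012) proved that efficiency, the null player property and collusion neutrality are incompatible. A collusion leaves the merged game unchanged, so his theorem already removes Linearity and Anonymity from the impossibility in WAPG when all groups are permitted. He also gave positive results for games restricted by a cycle-free network. Park & Ju (2016) showed that, on network games, the three properties are compatible exactly for trees. Cho & Ju (2016) treat a related notion of collusion.

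These are the closest results that we know. They are qualitative, concern connected sets of a graph, and constrain only the colluders' total. We allow arbitrary set systems and unrestricted games, use the axiom of WAPG, which also protects outsiders, and determine the order of the unavoidable error. Burnat & Davidson (2026) study the gain from splitting a player under the Shapley value and other semivalues, whereas our lower bound covers nonlinear rules too.

#### 1.3.2 Values for prescribed groups

Owen (1977) and Winter (1989) defined values for a partition and for nested partitions. Miroshnikov et al. (2021) use such values for explanation, and Jullum et al. (2021) give sufficient conditions for grouped and summed Shapley values to agree. Albizuri et al. (2006) extend Owen's value to overlapping groups under different axioms. Our rules are random-order values in the sense of Weber (1988).

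#### 1.3.3 The consecutive ones property

Families of intervals were characterized by Tucker (1972) and can be recognized in linear time (Booth & Lueker, 1976). Section 4 borrows two further ideas. Deleting distance layers at a shifted offset goes back to Baker (1994) and Klein et al. (1993). Exploiting the rigidity of long obstructions when short ones are absent is central to Cao & Marx (2015). Our additional task is to cut obstructions at arbitrarily many nested scales while putting each group at risk only once.

### 1.4 OUR CONTRIBUTIONS

1. For every family of groups, we decide whether Efficiency, Null Player and Consistency are compatible, and we find the optimal error up to an absolute constant (Theorem 1). The impossibility in WAPG follows from the case of all subsets.
2. We extend the uniqueness of the Shapley value to the compatible families (Theorem 2).
3. We prove a local-to-global theorem for set systems. If every subfamily of fewer than $g$ sets can be made into intervals, then some random order makes each set an interval with probability $1-O(1/g)$ (Theorem 3).

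Sections 2, 3 and 4 treat these in turn. The upper bound in Theorem 1 uses Theorem 3, whose proof does not depend on Theorems 1 and 2.

## 2 CONSISTENCY FOR A FAMILY OF GROUPS

### 2.1 NOTATIONS

A game $G=(N,v)$ has a finite player set and $v(\emptyset)=0$. Player $i$ is null if $v(S\cup\{i\})=v(S)$ for all $S$. For $R\neq\emptyset$, the unanimity game $u_R$ equals $1$ on supersets of $R$ and $0$ elsewhere. These games form a basis of the games on $N$.

Let $\mathcal F$ be a family of nonempty subsets of $N$, called *groups*. Merging $T$ replaces its members by one new player $[T]$. Write $N_{[T]}$ for the new player set and $q_T:N\to N_{[T]}$ for the quotient map. The reduced game $G_{[T]}$ gives a coalition $S$ the worth $v(q_T^{-1}S)$. In particular, $u_R$ reduces to $u_{q_T(R)}$.

Let $\Omega(\mathcal F)$ be the set of linear orders of $N$ in which every group is an interval. Call $\mathcal F$ *orderable* if $\Omega(\mathcal F)\ne\emptyset$. The *girth* $g(\mathcal F)$ is the least size of a non-orderable subfamily, and is $\infty$ if there is none. The *trace* of a group $A$ on a set $X$ is $A\cap X$.

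For $\mathcal K\subset\mathcal F$, join two points of $N$ when some group of $\mathcal F\setminus\mathcal K$ contains both, and let $d_{\mathcal K}$ be the resulting graph distance. We write $d_c$ when $\mathcal K$ consists of the groups containing the point $c$.

### 2.2 ORDERS AND THEIR OBSTRUCTIONS

For an order $\pi$, let $\mu_v^\pi(i)$ be the marginal contribution of $i$ to its predecessors, and put $\mu_v^\pi(S)=\sum_{i\in S}\mu_v^\pi(i)$. The Shapley value is the average of $\mu^\pi_v$ over all orders. Define the variation
$$\|v\|=\max_\pi\sum_{i\in N}|\mu_v^\pi(i)|,$$
which equals $v(N)$ for a monotone game. Separating positive from negative contributions gives
$$\tfrac12\big(v(N)-\|v\|\big)\le\mu_v^\pi(S)\le\tfrac12\big(v(N)+\|v\|\big).\tag{1}$$

We use the following published result.

**Tucker's theorem (Tucker, 1972).** A family is non-orderable if and only if some of its members have, on some set of points, one of the following lists of traces. In types I–III the points are $c,z_0,\dots,z_s$, and the list consists of the pairs $\{z_{j-1},z_j\}$ for $1\le j\le s$, together with:

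- **I** ($s\ge1$): $\{c,z_0\}$ and $\{c,z_s\}$;
- **II** ($s\ge2$): $\{c,z_0,\dots,z_{s-1}\}$ and $\{c,z_1,\dots,z_s\}$;
- **III** ($s\ge2$): $\{c,z_1,\dots,z_{s-1}\}$.

The remaining two lists are:

- **IV**: $\{1,2\},\{3,4\},\{5,6\},\{2,4,6\}$;
- **V**: $\{1,2\},\{3,4\},\{1,2,3,4\},\{1,4,5\}$.

Each list contains an *asteroidal triple*, that is, three points any two of which are connected by groups avoiding the third. We need the lengths of these connections.

**Proposition 1.** If $g=g(\mathcal F)<\infty$, there are distinct $a,b,c\in N$ with
$$d_a(b,c)+d_b(a,c)+d_c(a,b)\le g+5 .$$

*Proof.* Apply Tucker's theorem to a non-orderable subfamily of size $g$. In types I and II, the triple $z_0,z_s,c$ has sum at most $s+2\le g$. In type III it has sum at most $s+4\le g+3$. In type IV the triple $1,3,5$ has sum at most $9$, and in type V the triple $2,3,5$ has sum at most $5$. In these last two cases $g\ge4$. □

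### 2.3 THE AXIOMS AND THE OPTIMAL ERROR

A *rule* assigns to each game $G$, on $N$ or on one of the sets $N_{[T]}$, a function $\phi_G$ on coalitions with $\phi_G(\emptyset)=0$. The rule may depend on $\mathcal F$. We take the axioms of WAPG and restrict the last one to $\mathcal F$.

1. **G-Efficiency.** Over the blocks of any partition of the players, $\phi_G$ sums to the worth of the grand coalition. Equivalently, $\phi_G$ is additive and has this total.
2. **G-Anonymity.** Relabelling the players relabels the attributions.
3. **G-Null Player.** Null players receive $0$.
4. **G-Linearity.** On each player set, $\phi_G$ is linear in $v$.
5. **$\mathcal F$-Consistency.** $\phi_{G_{[T]}}(S)=\phi_G(q_T^{-1}S)$ for all games $G$ on $N$, all $T\in\mathcal F$ and all $S\subset N_{[T]}$.

The *defect* of a rule is the supremum of
$$\big|\phi_{G_{[T]}}(S)-\phi_G(q_T^{-1}S)\big|\tag{2}$$
over $T\in\mathcal F$, $S\subset N_{[T]}$ and monotone games with $v(N)=1$. Let $\varepsilon^*(\mathcal F)$ be the infimum of the defects of all rules satisfying Axioms 1 and 3.

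**Theorem 1.** Let $\mathcal F$ be any family of groups, with girth $g$. A rule satisfying Axioms 1, 3 and 5 exists if and only if $\mathcal F$ is orderable. If $\mathcal F$ is not orderable, then
$$\frac1{4g+20}\ \le\ \varepsilon^*(\mathcal F)\ \le\ \frac{208}{g}.$$
The lower bound already holds on the games $u_R$ with $|R|\in\{2,3\}$. The upper bound is achieved by a linear rule for which (2) is at most $208\|v\|/g$ on every game.

*Proof.* For the lower bound, let $\phi$ satisfy Axioms 1 and 3, and suppose that (2) is at most $\varepsilon$ on the stated games. Write $\phi_R$ for the attribution in $u_R$, and take $a,b,c$ from Proposition 1.

Let $a=x_0,\dots,x_k=b$ be a path with $k=d_c(a,b)$. For each $t$, some group $T$ avoiding $c$ contains $x_{t-1}$ and $x_t$. The unanimity games of $\{a,c,x_{t-1}\}$ and $\{a,c,x_t\}$ have the same reduction by $T$, so their attributions to $c$ differ by at most $2\varepsilon$. Summing along the path gives
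$$|\phi_{\{a,c\}}(c)-\phi_{\{a,b,c\}}(c)|\le2\varepsilon\,d_c(a,b).$$
The same holds with $a$ and $b$ exchanged. Hence
$$\phi_{\{a,c\}}(c)+\phi_{\{b,c\}}(c)-2\phi_{\{a,b,c\}}(c)\le4\varepsilon\,d_c(a,b).$$
Add the analogous inequalities for $a$ and $b$. By Axioms 1 and 3, the members of $R$ together receive $1$ in $u_R$. The left sides therefore sum to $3-2=1$, and $1\le4\varepsilon(g+5)$. In particular, Axiom 5 fails whenever $g<\infty$.

For the upper bound, take a random order $\pi$ in which each group fails to be an interval with probability at most $\delta$. Let $\pi^T$ be obtained by moving the other members of $T$ directly behind its first member, keeping their relative order. Set
$$\phi_G(S)=\mathbb E\,\mu_v^\pi(S),\qquad \phi_{G_{[T]}}(S)=\mathbb E\,\mu_v^{\pi^T}(q_T^{-1}S).$$
The contributions inside $T$ telescope. So the second expression depends only on $G_{[T]}$, and is an average of marginal vectors of that game. Axioms 1, 3 and 4 follow.

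When $T$ is an interval of $\pi$ we have $\pi^T=\pi$. By (1), the error (2) is thus at most $\delta\|v\|$. If $\mathcal F$ is orderable we can take $\delta=0$. Otherwise Theorem 3 provides $\delta=208/g$. □

For Example 1, let $H$ be the bipartite graph joining a block of a partition $\Pi_1$ to a block of a partition $\Pi_2$ whenever they intersect. A *caterpillar* is a tree with a path that touches every edge.

**Corollary 1.** Axioms 1, 3 and 5 are compatible for $\mathcal F=\Pi_1\cup\Pi_2$ if and only if every component of $H$ is a caterpillar.

*Proof.* Represent each edge of $H$ by a feature in the corresponding intersection. A cycle of $H$ gives traces of type I. A tree that is not a caterpillar has three paths of length two that share only their first vertex, and these give type IV. Conversely, the edges of a caterpillar can be listed along its central path so that those at each vertex are consecutive. Replacing each edge by all the features in its intersection gives an order in $\Omega(\mathcal F)$. □

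**Remark 1 (Example 2 revisited).** The neighbouring pairs of a path are orderable. Those of a grid have $g\le4$, because of any unit square, and those of an $n$-cycle have $g=n$. The family of all nonempty subsets has $g=3$ once $|N|\ge3$, which recovers the impossibility in WAPG.

**Remark 2 (The Shapley value).** Suppose that $a,b\in T\in\mathcal F$ are distinct and $c\notin T$. In the standard example $u_{\{a,b,c\}}$, merging $T$ raises the Shapley value of $c$ from $1/3$ to $1/2$. Its defect is thus at least $1/6$, however large the girth.

## 3 THE INTERVAL VALUE

By Remark 2 and Shapley's uniqueness theorem, a rule satisfying Axioms 1, 3, 4 and 5 cannot in general treat all features alike regardless of $\mathcal F$. Following Owen (1977), we therefore make the groups part of the data.

Call an orderable family *saturated* if it contains every nonempty set that is an interval in all orders of $\Omega(\mathcal F)$. Any orderable family can be saturated without changing $\Omega(\mathcal F)$. A *structured game* is a triple $G=(N,\mathcal F,v)$ with $\mathcal F$ saturated. Its reduction by $T\in\mathcal F$ carries the family
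$$\mathcal F_{[T]}=\{q_T(A):A\in\mathcal F\}.$$
In Axiom 2, a relabelling now transports both $v$ and $\mathcal F$. In Axiom 4, the family $\mathcal F$ is held fixed.

**Lemma 1.** Let $\mathcal F$ be saturated and $T\in\mathcal F$. Contracting $T$ maps $\Omega(\mathcal F)$ onto $\Omega(\mathcal F_{[T]})$, with fibres of equal size. Moreover, $\mathcal F_{[T]}$ is saturated.

*Proof.* Contraction takes intervals to intervals, so the map is well defined. Say that a group $A$ *overlaps* $T$ if they intersect and neither contains the other. Then $A\setminus T$ is an interval next to $T$ in every order of $\Omega(\mathcal F)$, so $A\setminus T\in\mathcal F$. Fix $\pi_0\in\Omega(\mathcal F)$, and call $A$ *left* or *right* according to the side of $T$ on which $A\setminus T$ lies in $\pi_0$.

Let $\sigma\in\Omega(\mathcal F_{[T]})$. For an overlapping $A$, both $A\setminus T$ and $q_T(A)$ are intervals of $\sigma$, so $A\setminus T$ lies next to $[T]$. In $\sigma$, as in $\pi_0$, two such sets lie on the same side exactly when they intersect. Reversing $\sigma$ preserves the size of its fibre, so we may assume that all sides agree with $\pi_0$.

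An element of the fibre arises by replacing $[T]$ with an order of $T$. Groups that contain $T$ or miss $T$ are automatically intervals. The remaining conditions are that groups inside $T$ be intervals, and that $A\cap T$ be an initial segment for left $A$ and a final segment for right $A$. These conditions do not involve $\sigma$, and $\pi_0|_T$ satisfies them.

Finally, if a nonempty $S$ is an interval in every $\sigma$, then $q_T^{-1}S$ is an interval in every order of $\Omega(\mathcal F)$. Hence $S\in\mathcal F_{[T]}$. □

**Theorem 2.** Exactly one rule on structured games satisfies Axioms 1–5, namely the *interval value*
$$\Phi_G(S)=\frac1{|\Omega(\mathcal F)|}\sum_{\pi\in\Omega(\mathcal F)}\mu_v^\pi(S).$$

*Proof.* Axioms 1–4 are immediate for $\Phi$. Marginal contributions telescope over an interval, and by Lemma 1 a uniform order contracts to a uniform order. This gives Axiom 5.

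For uniqueness, we induct on $|N|$. Let $J$ be the intersection of all groups $T$ with $1<|T|<|N|$, and let $J=N$ if there are none. A player outside $J$ lies outside one such $T$. Its attribution is determined by Axiom 5 and the induction hypothesis.

Every permutation of $J$ preserves $\mathcal F$. In the game $u_R$, the players of $J\cap R$ therefore receive equal amounts by Axiom 2, and those of $J\setminus R$ receive zero by Axiom 3. Axiom 1 fixes the common amount, and then the attributions of all coalitions. Axiom 4 extends the conclusion to every game. □

**Remark 3 (Special cases).** If the only groups are the singletons and $N$, then $\Phi$ is the sum of Shapley values, as in the first half of Theorem 1 of WAPG. One partition gives the Owen value, and nested partitions give the Winter value. If all spans of a sequence are groups, $\Phi$ averages the forward and backward marginal vectors and needs fewer than $2|N|$ evaluations of $v$. This average is known for line-graph games (van den Brink et al., 2007).

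## 4 RANDOM ORDERS FOR FAMILIES OF LARGE GIRTH

**Theorem 3.** If $\mathcal F$ has finite girth $g$, there is a random order of $N$ in which each group is an interval with probability at least $1-208/g$.

The rate is optimal for every family, since each order breaks one of the $g$ groups of a smallest non-orderable subfamily. We prove the theorem by deleting groups at random so that the survivors are orderable. There is nothing to prove for $g\le208$, so assume $g>208$ and put
$$L=\Big\lfloor\frac{g-161}{16}\Big\rfloor\ge3,\qquad m=2L+18,\qquad\text{so that}\quad g\ge8m+17 .$$
To *lay out* fewer than $g$ groups is to choose an order of $N$ in which they are all intervals. Different steps of the proof use different layouts.

### 4.1 CORRIDORS

A *chain* of length $s$ consists of distinct points $z_0,\dots,z_s$ and groups $Z_1,\dots,Z_s$, its *links*, such that
$$Z_j\cap\{z_0,\dots,z_s\}=\{z_{j-1},z_j\}.$$
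In a layout of the links, $z_{j-1}$ and $z_j$ are neighbours among the points of the chain. Up to reversal, we therefore have
$$z_0<\dots<z_s,\qquad[z_{j-1},z_j]\subset Z_j\subset(z_{j-2},z_{j+1}),\tag{3}$$
where $z_{-1}=-\infty$ and $z_{s+1}=+\infty$.

A shortest path for a distance $d=d_{\mathcal K}$, together with groups outside $\mathcal K$ witnessing its edges, is a chain. We call it a *geodesic*. If $y$ lies in its $j$th link, the triangle inequality gives
$$j-1\le d(z_0,y)\le j,\qquad s-j\le d(y,z_s)\le s-j+1.\tag{4}$$

Let $P$ be a chain with points $p_0,\dots,p_m$ and links $A_1,\dots,A_m$. Let $\mathcal K(P)$ be the set of groups containing both $p_0$ and $p_m$. We call $P$ a *corridor* if it is a $d_{\mathcal K(P)}$-geodesic. Write $A_{i:j}=A_i\cup\dots\cup A_j$, and define the *middle* of $P$ as $M(P)=A_{6:m-5}$. Since $p_0\notin M(P)$, no group inside $M(P)$ belongs to $\mathcal K(P)$.

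**Lemma 2.** Let $P$ be a corridor and $B$ a group.

(a) If $B\in\mathcal K(P)$, then $B\supset A_{2:m-1}$.

(b) If $B\notin\mathcal K(P)$ meets $A_i$, where $3\le i\le m-2$, then $B\subset A_{i-2:i+2}$.

(c) If $B$ meets $A_h$ and $A_j$, then it meets every $A_i$ with $h<i<j$.

*Proof.* Lay out $B$ and the links, and use (3).

For (a), we have $B\supset[p_0,p_m]\supset A_{2:m-1}$.

For (b), $B$ does not contain $p_{i+2}$, since that would give $d_{\mathcal K(P)}(p_{i-1},p_{i+2})\le2$. Likewise it does not contain $p_{i-3}$. It has a point between these two, so $B\subset(p_{i-3},p_{i+2})\subset A_{i-2:i+2}$.

For (c), the interval $B$ has a point below $p_i$ and a point above $p_{i-1}$. It therefore meets $[p_{i-1},p_i]\subset A_i$. □

**Lemma 3 (Nesting).** If corridors $P,Q$ have intersecting middles and $\mathcal K(P)\ne\mathcal K(Q)$, then one middle is strictly contained in the other.

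*Proof.* By symmetry, assume that there is $B\in\mathcal K(Q)\setminus\mathcal K(P)$. Let $C_1,\dots,C_m$ be the links of $Q$. Choose a link $A_i$ of $P$ that meets $M(Q)$, with $6\le i\le m-5$. We apply Lemma 2 to $Q$.

Suppose that $A_i\notin\mathcal K(Q)$. By (b), $A_i\subset C_{4:m-3}$. The link $A_{i+1}$ does not contain $A_i$, so $A_{i+1}\notin\mathcal K(Q)$ by (a). It meets $A_i$, so $A_{i+1}\subset C_{2:m-1}$ by (b). Now (a) shows that $B$ contains $p_{i-1}$ and $p_{i+1}$. This is impossible, because $B\notin\mathcal K(P)$ and $P$ is a geodesic.

Hence $A_i\in\mathcal K(Q)$, and (a) gives $M(Q)\subset A_i\subsetneq M(P)$. □

### 4.2 CUTTING ALL CORRIDORS AT ONCE

A chain of length $s\ge3$ *traverses* $P$ if $Z_2,\dots,Z_{s-1}$ lie inside $M(P)$ while $Z_1$ and $Z_s$ do not. If a chain has some link inside $M(P)$, and neither of its end links is inside $M(P)$, then one of its subchains traverses $P$.

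For each $\mathcal K\subset\mathcal F$, fix a root in every component of the graph defining $d_{\mathcal K}$. Let $\lambda_{\mathcal K}(x)$ be the distance from $x$ to the root of its component.

**Lemma 4.** If a chain traverses a corridor $P$, then $\lambda_{\mathcal K(P)}$ takes at least $L$ consecutive integer values on $Y=Z_2\cup\dots\cup Z_{s-1}$.

*Proof.* Write $\mathcal K$, $M$, $d$ and $\lambda$ for the objects attached to $P$. No link $Z_j$ belongs to $\mathcal K$. For the inner links this holds because they lie in $M$. For the end links it follows from Lemma 2(a), since
$$z_1\in(Z_1\setminus Z_s)\cap M,\qquad z_{s-1}\in(Z_s\setminus Z_1)\cap M.\tag{5}$$

Lay out $Z_1$, $Z_s$ and the links of $P$. By (3), $M$ is an interval with its first point in $A_6$ and its last point in $A_{m-5}$. Each of $Z_1,Z_s$ meets both $M$ and its complement, so it contains an endpoint of $M$. By (5) their traces on $M$ are not nested, so they contain opposite endpoints. After reversing the chain if necessary, Lemma 2(b) gives $z_1\in A_{4:8}$ and $z_{s-1}\in A_{m-7:m-3}$.

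It follows that $Y$ meets every $A_i$ with $8\le i\le m-7$. Indeed, suppose that it misses $A_i$. Then $z_1\in A_{1:i-1}$, so by Lemma 2(c) the link $Z_2$ misses $A_{i:m}$, and hence $z_2\in A_{1:i-1}$. Continuing in this way, $Z_{s-1}$ misses $A_{i:m}$. This contradicts $z_{s-1}\in A_{m-7:m-3}$.

Put $h=m/2$ and $r=L+1=h-8$. The $d$-ball of radius $r$ about $p_h$ lies in $A_{8:m-7}$. To see this, induct on the distance from $p_h$. Lemma 2(b) places each new point in some link $A_j$, and (4) then gives $h-r\le j\le h+r+1$. Consequently every point of the ball is within distance $1$ of $Y$.

The ball has two points whose $\lambda$-values differ by at least $r$. If $\lambda(p_h)\ge r$, take $p_h$ and the point $r$ steps from it towards the root. Otherwise the root lies in the ball, and one of $p_{h-r},p_{h+r}$ is at distance at least $r$ from it.

Thus two values of $\lambda$ on $Y$ differ by at least $r-2=L-1$. The set $Y$ is connected and $\lambda$ changes by at most $1$ along an edge, so all intermediate values occur. □

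---

**Algorithm 1** Random deletion of groups

**Input:** a family $\mathcal F$ of finite girth $g>208$.
**Output:** a subfamily $\mathcal F'$.

1. For each group $A$ contained in the middle of some corridor, fix such a corridor $P_A$ with $|M(P_A)|$ as small as possible.
2. Draw $\theta$ uniformly from the residues modulo $L$.
3. Delete each such $A$ that has a point $x$ with $\lambda_{\mathcal K(P_A)}(x)\equiv\theta\pmod L$.
4. Return all remaining groups.

---

Corridors and distances always refer to the original family $\mathcal F$.

**Lemma 5.** For every $\theta$, no chain with links in $\mathcal F'$ traverses a corridor.

*Proof.* Take a counterexample in which the corridor $P$ has $|M(P)|$ as small as possible. By Lemma 4, some link $Z_j\subset M(P)$ has a point at which $\lambda_{\mathcal K(P)}\equiv\theta$. Let $Q=P_{Z_j}$. Since $Z_j$ was not deleted, $\mathcal K(Q)\ne\mathcal K(P)$.

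Both middles contain $Z_j$, and $|M(Q)|\le|M(P)|$. Lemma 3 therefore gives $M(Q)\subsetneq M(P)$. Neither end link lies inside $M(Q)$, so a subchain traverses $Q$. This contradicts the choice of $P$. □

### 4.3 EVERY OBSTRUCTION TRAVERSES A CORRIDOR

**Lemma 6.** Every non-orderable subfamily $\mathcal E\subset\mathcal F$ contains the links of a chain that traverses a corridor.

*Proof.* **Step 1: choosing the chain.** A Tucker configuration in $\mathcal E$ uses at least $g$ groups, so it has type I, II or III. Let $c$ be its distinguished point, let $\mathcal C$ be the set of all groups of $\mathcal F$ containing $c$, and put $d=d_c$.

Say that step $j$ of a chain *enters* if some member of $\mathcal C$ contains $z_j$ but not $z_{j-1}$. Say that it *leaves* if some member contains $z_{j-1}$ but not $z_j$. Each of the three types supplies a chain with links in $\mathcal E\setminus\mathcal C$ that has both an entering and a leaving step. Take a shortest such chain $(z_0,\dots,z_s;Z_1,\dots,Z_s)$.

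We have $s\ge g-2$. Otherwise, lay out the links and two members of $\mathcal C$ witnessing the two steps, with $z_0<\dots<z_s$. The point $c$ lies outside $[z_0,z_s]$. If $c<z_0$, no interval can witness an entering step, and if $c>z_s$, none can witness a leaving step.

By minimality, one of steps $1$ and $s$ enters, the other leaves, and no other step does either. So $z_1,\dots,z_{s-1}$ all belong to the same members of $\mathcal C$. Let $\mathcal K$ be the set of these members. Let $W$ be the set of points that lie in every member of $\mathcal K$ and in no member of $\mathcal C\setminus\mathcal K$. Then $z_1,\dots,z_{s-1}\in W$ and $z_0,z_s\notin W$.

**Step 2: exits from $W$.** An *exit* is a group of $\mathcal F\setminus\mathcal C$ that meets both $W$ and its complement. Every exit $E$ is of at least one of two kinds:

- first kind: $E$ meets some $B\in\mathcal C\setminus\mathcal K$;
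- second kind: $E\not\subset B$ for some $B\in\mathcal K$.

If step $1$ leaves, then $Z_1$ and $Z_s$ are both of the first kind. Otherwise they are both of the second kind.

*Claim.* If two exits $E,E'$ of the same kind have points at $d$-distance at most $g-5$, then their traces on $W$ are nested.

Lay out $E,E'$, their witnesses $B,B'$, and the links of a connecting geodesic. These are at most $g-1$ groups. The union of $E,E'$ and the links is an interval avoiding $c$, and we may assume that it lies to the right of $c$. Put $D=B\cup B'$ for the first kind and $D=B\cap B'$ for the second.

The set $D$ is an interval containing $c$, and each of $E,E'$ meets both $D$ and its complement. Each therefore contains the last point of $D$ and the next point. So their traces on $D$ are nested, and so are their traces on $N\setminus D$. Since $W$ lies in one of these two sets, the claim follows.

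**Step 3: a ball without exits.** Put $\rho(x)=d(z_1,x)$. The points $z_1$ and $z_{s-1}$ show that the traces of $Z_1,Z_s$ on $W$ are not nested. By the claim,
$$\rho(z_{s-1})\ge g-4\ge8m+13.\tag{6}$$

Consider the exits that meet $\{\rho\le4m+6\}$. The claim applies to any two of the same kind, because $8m+12\le g-5$. Those of the kind shared by $Z_1$ and $Z_s$ intersect $Z_1$, so $\rho\le2$ on them. Those of the other kind have nested nonempty traces and hence a common point. On them, $\rho$ is confined to three consecutive integers.

Removing three consecutive integers from $\{3,\dots,4m+6\}$ leaves at least $4m+1$ integers in at most two runs. One run contains $t-m,\dots,t+m$ for some $t$. By (6), there is $x=z_a$ with $1\le a\le s-1$ and $\rho(x)=t$. The $d$-ball $X$ of radius $m$ about $x$ meets no exit.

Since $x\in W$, induction on the distance from $x$ gives $X\subset W$. Thus the members of $\mathcal K$ contain $X$, and the members of $\mathcal C\setminus\mathcal K$ miss it.

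**Step 4: the corridor.** By (6), there is a first index $b$ with $a<b\le s-1$ and $d(x,z_b)=m$. Put $x'=z_b$, and let $P$ be a $d$-geodesic from $x$ to $x'$.

Any group containing both $x$ and $x'$ lies in $\mathcal C$, so $\mathcal K(P)=\mathcal K$. A $d_{\mathcal K}$-path from $x$ of length at most $m$ uses no member of $\mathcal C\setminus\mathcal K$, since the first such member would meet $X$. Hence $d_{\mathcal K}(x,x')=m$, and $P$ is a corridor. By (4), $M(P)\subset X\subset W$, so neither $Z_1$ nor $Z_s$ lies inside $M(P)$.

It remains to find a link inside $M(P)$. As $j$ runs from $a$ to $b$, the difference $d(x,z_j)-d(z_j,x')$ goes from $-m$ to $m$ in steps of size at most $2$. So some $y=z_j$ with $a<j<b$ satisfies
$$|d(x,y)-d(y,x')|\le1.\tag{7}$$
By the choice of $b$, we have $d(x,y)\le m-1$, and therefore $d(y,x')\le m$.

Lay out the links of $P$ and of two $d$-geodesics joining $y$ to $x$ and to $x'$. These are at most $3m<g$ groups. One of $x,y,x'$ lies between the other two, and hence in a link of the geodesic joining them. If it is $x$, then (4) gives $d(y,x)+m\le d(y,x')+1$, contradicting (7). The same argument excludes $x'$.

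Thus $y$ lies in a link $A_i$ of $P$. By (4) and (7), $i\in\{m/2,\,m/2+1\}$. Since $Z_j\notin\mathcal K$, Lemma 2(b) gives $Z_j\subset A_{i-2:i+2}\subset M(P)$. A subchain therefore traverses $P$. □

*Proof of Theorem 3.* By Lemmas 5 and 6, the output $\mathcal F'$ of Algorithm 1 is always orderable. Choose an order in $\Omega(\mathcal F')$. A group $A$ can fail to be an interval only if it was deleted.

If $P_A$ is defined, then $A\notin\mathcal K(P_A)$. The points of $A$ are then pairwise adjacent for $d_{\mathcal K(P_A)}$, so $\lambda_{\mathcal K(P_A)}$ takes at most two values on $A$. The probability of deleting $A$ is therefore at most
$$\frac2L\le\frac{32}{g-176}\le\frac{208}{g}.\qquad\square$$

## 5 CONCLUSION

The conflict between Efficiency and Consistency is governed by the girth of the family of permitted groups. When the girth is infinite there is no conflict, and the five axioms for structured games determine the interval value. When the girth is a finite number $g$, the optimal error for a merge is $\Theta(1/g)$, and nonlinear rules can improve on random-order values by at most a constant factor.

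We have not optimized the constants, and our upper bound improves on the trivial bound $1$ only for $g>208$. Our results restrict the groups and allow all games. Question 1 of WAPG, which fixes one game and allows all groups, is a different problem that we do not address.

## REFERENCES

M. J. Albizuri, J. Aurrecoechea, and J. M. Zarzuelo. Configuration values: Extensions of the coalitional Owen value. *Games and Economic Behavior*, 57:1–17, 2006.

Anonymous. Who are playing the games? Manuscript under double-blind review, n.d.

B. S. Baker. Approximation algorithms for NP-complete problems on planar graphs. *Journal of the ACM*, 41:153–180, 1994.

K. S. Booth and G. S. Lueker. Testing for the consecutive ones property, interval graphs, and graph planarity using PQ-tree algorithms. *Journal of Computer and System Sciences*, 13:335–379, 1976.

R. van den Brink. Efficiency and collusion neutrality in cooperative games and networks. *Games and Economic Behavior*, 76:344–348, 2012.

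R. van den Brink, G. van der Laan, and V. Vasil'ev. Component efficient solutions in line-graph games with applications. *Economic Theory*, 33:349–364, 2007.

F. A. D. Burnat and B. I. Davidson. Quotient semivalues for false-name-resistant data attribution. arXiv:2605.07663, 2026.

Y. Cao and D. Marx. Interval deletion is fixed-parameter tractable. *ACM Transactions on Algorithms*, 11(3), 2015.

W. J. Cho and B.-G. Ju. Inclusive collusion neutrality on networks. Working paper, 2016.

M. Jullum, A. Redelmeier, and K. Aas. groupShapley: Efficient prediction explanation with Shapley values for feature groups. arXiv:2106.12228, 2021.

P. Klein, S. Plotkin, and S. Rao. Excluded minors, network decomposition, and multicommodity flow. In *STOC*, pp. 682–690, 1993.

A. Miroshnikov, K. Kotsiopoulos, K. Filom, and A. Ravi Kannan. Mutual information-based group explainers with coalition structure for machine learning model explanations. arXiv:2102.10878, 2021.

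G. Owen. Values of games with a priori unions. In *Mathematical Economics and Game Theory*, pp. 76–88. Springer, 1977.

J. Park and B.-G. Ju. Hierarchical outcomes and collusion neutrality on networks. *European Journal of Operational Research*, 254, 2016.

A. Tucker. A structure theorem for the consecutive 1's property. *Journal of Combinatorial Theory, Series B*, 12:153–162, 1972.

R. J. Weber. Probabilistic values for games. In *The Shapley Value*, pp. 101–119. Cambridge University Press, 1988.

E. Winter. A value for cooperative games with levels structure of cooperation. *International Journal of Game Theory*, 18:227–240, 1989.
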